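# Answering Polynomial Predicates from Separately Encoded Dimensions: A Dichotomy under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under local differential privacy (LDP), analytical queries with point and range constraints can be answered with error polylogarithmic in the domain size. We determine which polynomial comparisons admit a similar guarantee. Dimensions take values in $[0,1]$ at resolution $1/m$. They are divided into blocks that are encoded separately, each with budget $\epsilon\le1$. The predicate is $P\ge0$ for a fixed integer polynomial $P$, which may also contain a block of parameters chosen after collection.

We prove a decidable dichotomy. Suppose that the surface where $P$ changes sign is, near its generic points, the zero set of a sum of functions of single blocks. Then, for constant $\epsilon$, one round of one-bit reports from $\mathrm{polylog}(m)$ users gives any constant normalized error. Otherwise, error $1/10$ requires $\Omega(\sqrt m/\log m)$ users even with unlimited interaction when there are no parameters, and $\Omega(m^{1/4}/\sqrt{\log m})$ users in one round when there are. Polynomial equations are always easy. The same criterion decides whether the randomized number-in-hand communication complexity of $P\ge0$ is $O(\log\log m)$ or $\Theta(\log m)$.

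## 1 INTRODUCTION

Local differential privacy lets a server analyze data that it never sees in the clear. Wang et al. [23] showed how to answer *multi-dimensional analytical (MDA) queries* in this model. Such a query aggregates a public measure over the users whose sensitive dimensions satisfy a predicate. For point and range constraints on a fixed number of dimensions, their errors are polylogarithmic in the domain size $m$.

Their mechanisms have two useful features. The endpoints of a range can be chosen after collection. Also, in their *split-and-conjunction (SC)* mechanism, each dimension is encoded without looking at the others. We ask how far beyond range constraints these features extend.

**Data model and application scenarios.** Separate encoding is needed when different services hold different dimensions of a user and cannot share them [25]. An analyst may still want to compare arithmetic expressions across the services.

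**Example 1.1.** *Four services hold* Price, Quantity, Shipping *and* Budget. *Consider* SELECT COUNT(\*) FROM $T$ *with the predicates*

Price × Quantity ≥ Budget, (1)

Price × Quantity + Shipping = Budget, (2)

Price × Quantity + Shipping ≥ Budget. (3)

*For small constant error and constant $\epsilon$, we show that* (1) *and* (2) *can be answered with $\mathrm{polylog}(m)$ users. For* (3), *the number of users needed is $m$ up to logarithmic factors, even if the query is known in advance and the services interact.*

**Overview of our solution.** Predicate (1) becomes a threshold on a sum once each service takes a logarithm. We call a comparison *additive* if its boundary can locally be written as
$$f_0(x^0)+f_1(x^1)+\dots+f_k(x^k)=0,$$
where $x^1,\dots,x^k$ are the separately encoded blocks and $x^0$ holds the query parameters. We show that this is the only way for a polynomial comparison to be easy.

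**Challenges.** Additivity is a local property of generic points, whereas a mechanism must handle every tuple. The boundary may be singular, may cross itself, and may pass through tuples. The functions $f_i$ may be transcendental and multivalued.

For the lower bound, reduction to two parties is not enough. Every comparison in three variables becomes easy if any two of them are encoded together. Yet $z\ge x^2+xy$ is hard when all three are encoded separately.

**Contributions.** Our main result (Theorem 3) classifies every fixed integer polynomial comparison, for every partition of its variables into blocks and every $\epsilon\le1$.

- Additive comparisons, and all polynomial equations, can be answered to error $\alpha$ in one round with $\mathrm{poly}(\log m,1/\alpha,1/\epsilon)$ users. The main step turns local additivity into a finite global normal form.
- Every other comparison needs $m^{\Omega(1)}$ users for error $1/10$. Without parameters, this holds for all interactive protocols. With parameters, it holds for one-round protocols.
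- An explicit derivative test tells the two cases apart.

With a single block of data, the theorem concerns ordinary one-round LDP. There the easy comparisons are exactly those whose boundaries are locally range constraints on derived dimensions. We also obtain a dichotomy for multiparty communication (Corollary 11). The earlier lower bounds of this kind that we know concern particular two-party comparisons [2, 13].

**Organization.** Section 2 gives the model and the main theorem. Section 3 gives an oracle for products. Sections 4 and 5 treat the two sides of the dichotomy, and Section 6 gives examples. Sections 7 and 8 discuss extensions and related work. Proofs are in Appendix B.

## 2 PRELIMINARIES

### 2.1 Data Model and Queries

All variables take values in the grid $\{0,1/m,\dots,1\}$, where $m\ge2$. There are $N$ variables, partitioned into blocks $x^0,x^1,\dots,x^k$. Block $x^0$ consists of *parameters* and may be empty.

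A table $T$ has $n$ users. User $t$ has sensitive blocks $t^1,\dots,t^k$ and a public measure $t[M]\in[-1,1]$. Fix a nonzero $P\in\mathbb Z[x]$, and let $q(x)=\mathbf 1[P(x)\ge0]$. The normalized answer to the SUM query with this predicate is
$$\frac1n\sum_{t\in T}t[M]\,q(x^0,t^1,\dots,t^k).$$
COUNT is the case $t[M]=1$.

The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $P$ and the partition. Logarithms of $m$ are in base 2.

### 2.2 Split Local Differential Privacy

For each user $t$ and each $i\ge1$, an *encoder* knows $t^i$. Encoders have public coins and independent private coins. They post discrete messages, which may depend on all earlier messages. The server receives $x^0$ after the last message and outputs an estimate.

**Definition 1 (Split LDP).** *A protocol is $\epsilon$-split-LDP if, for all public coins, changing one encoder's input changes the probability of each transcript by a factor of at most $e^\epsilon$.*

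A protocol is *one-round* if each encoder sends one message that depends only on its input and the coins. The case $k=1$ is ordinary LDP. SC is a one-round protocol with one dimension per block. Using budget $\epsilon/k$ for each encoder gives $\epsilon$-LDP for the whole tuple.

**Error metric.** A protocol for $n$ users is *$\alpha$-accurate* if its expected squared error is at most $\alpha^2$ for every table and every $x^0$.

### 2.3 The Dichotomy

Let $Q$ be a polynomial that is irreducible over $\mathbb R$. A zero of $Q$ in $(0,1)^N$ is *regular* if $\partial Q/\partial x_j\ne0$ there for every variable $x_j$ that occurs in $Q$. The other zeros form a set of dimension at most $N-2$.

**Definition 2 (Additivity).** *$Q$ is additive if, near each regular zero, there are real analytic functions $f_0,\dots,f_k$ such that $\sum_if_i(x^i)$ has nonzero gradient and the same zeros as $Q$. A polynomial is additive if all its irreducible real factors of odd multiplicity are additive.*

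**Theorem 3 (Dichotomy).** *Let $0<\epsilon\le1$ and $0<\alpha\le1/10$.*

*i) If $P$ is additive, there is an $\alpha$-accurate one-round $\epsilon$-split-LDP protocol, with one bit per encoder, whenever*
$$n\ge\epsilon^{-2k}\big((\log m)/\alpha\big)^C.$$

*ii) Suppose that $P$ is not additive, $m\ge C$, and an $\epsilon$-split-LDP protocol is $\alpha$-accurate for COUNT. If there are no parameters, then*
$$n\ge\frac{c\sqrt m}{\epsilon^2\alpha^2\log m}.$$
*If there are parameters and the protocol is one-round, then*
$$n\ge\frac{c\,m^{1/4}}{\epsilon^2\alpha^2\sqrt{\log m}}.$$

*iii) Given $P$ and the partition, it is decidable whether $P$ is additive.*

## 3 WEIGHTED PRODUCT ORACLE

SC estimates a conjunction from independent reports. The same idea applies to any signed combination of products. For a real function $F$ on the grid, let $\|F\|$ be the minimum of $\sum_j|c_j|$ over all representations
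$$F(x)=\sum_jc_j\prod_{i=0}^kg_{j,i}(x^i),\qquad -1\le g_{j,i}\le1. \tag{4}$$
This is a norm, and $\|FF'\|\le\|F\|\,\|F'\|$. Algorithm 1 samples one term and applies randomized response [24] to each factor.

> **Setup:** Fix (4) with $\sum_j|c_j|=\|F\|$. Let $\theta=\tanh(\epsilon/2)$. For each user $t$, publicly draw an index $j(t)$, equal to $j$ with probability $|c_j|/\|F\|$.
>
> **Client side:** Encoder $(t,i)$ sends $y_{t,i}\in\{-1,1\}$ with mean $\theta\,g_{j(t),i}(t^i)$.
>
> **Server side:** Given $x^0$, output
> $$\frac{\|F\|}{n\theta^k}\sum_tt[M]\,\mathrm{sign}(c_{j(t)})\,g_{j(t),0}(x^0)\prod_{i=1}^ky_{t,i}.$$
>
> **Algorithm 1:** Weighted product oracle

**Proposition 4 (Product Oracle).** *i) Algorithm 1 is $\epsilon$-split-LDP. ii) If $|F-q|\le\beta$ on the grid, its expected squared error is at most $\beta^2+\|F\|^2/(n\theta^{2k})$.*

Two kinds of predicates have small norm or small-norm approximations. Both constructions are standard.

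**Lemma 5 (Sums and Equations).** *i) If each $v_i(x^i)$ is an integer in $[-L,L]$, where $L\ge2$, then $\|\mathbf 1[\sum_iv_i\ge0]\|=O(\log L)$.*

*ii) For every integer polynomial $P$ and $0<\beta\le1/2$, there is a function $E$ on the grid with $\|E\|\le((\log m)/\beta)^C$, such that $E=1$ where $P=0$ and $0\le E\le\beta$ elsewhere.*

Part ii) and Proposition 4 show that every equation $P=0$ can be answered with as few users as in Theorem 3(i).

## 4 ADDITIVE PREDICATES

### 4.1 A Derivative Test

Fix a regular zero $p$ of $Q$ and a variable $z$ that occurs in $Q$. Near $p$, the zero set is a graph $z=\varphi$ over the other variables. Let $I$ index the variables that occur in $Q$ and lie outside the block of $z$. For $i,j\in I$, put $r_{ij}=\partial_i\varphi/\partial_j\varphi$. By regularity, these ratios are finite and nonzero.

**Lemma 6 (Test).** *$Q$ has an additive representation near $p$ if and only if both of the following hold near $p$.*

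*(A) For all $i,j\in I$, the ratio $r_{ij}$ depends only on the blocks that contain $x_i$ and $x_j$.*

*(B) For all $i,j\in I$ in different blocks, $\partial_i\partial_j\ln|r_{ij}|=0$.*

Condition (B) is the classical test for vanishing curvature of a planar web [4].

### 4.2 From Local Sums to a Global Normal Form

**Proposition 7 (Normal Form).** *Let $P$ be additive. The unit cube of each block can be partitioned, up to a null set, into finitely many open sets, with the following property. On each product $G$ of these sets, there are finitely many functions $h_b(x)=\sum_if_{i,b}(x^i)$ and a sign $\sigma_G$ such that:*

*i) $\mathrm{sign}\,P=\sigma_G\prod_b\mathrm{sign}\,h_b$ almost everywhere on $G$.*

*ii) For $L\ge1$, the points of $G$ where some $|f_{i,b}|>L$ or some $|h_b|<1/L$ have volume $O(L^{-c})$.*

The partition does not depend on $m$. Part ii) means that $O(\log m)$ bits of each $f_{i,b}$ usually suffice.

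Grid points may lie in the exceptional sets. We therefore test $P=0$ separately, and otherwise move the tuple by a random amount that is too small to change the sign of $P$. This gives the next proposition. Together with Proposition 4, it proves Theorem 3(i).

**Proposition 8.** *If $P$ is additive and $0<\alpha\le1/10$, there is an $F$ with values in $[0,1]$ such that $|F-q|\le\alpha/4$ on the grid and $\|F\|\le((\log m)/\alpha)^C$.*

## 5 NON-ADDITIVE PREDICATES

A *balanced instance* is a random pair $(x,s)$ in which $x$ is a grid point, $s$ is a uniform sign independent of $x^0$, and $\mathrm{sign}\,P(x)=s$. Its *discrepancy* is
$$\Delta=\max_{-1\le g_i\le1}\Big|\mathbf E\Big[s\prod_{i=0}^kg_i(x^i)\Big]\Big|.$$

We place $x$ just above or just below a small patch of the boundary. If Lemma 6 fails on the patch, no product function can tell the two sides apart.

**Proposition 9 (Hard Instance).** *If $P$ is not additive and $m\ge C$, there is a balanced instance with $\Delta^2=O((\log m)/\sqrt m)$. If (A) fails for a factor of odd multiplicity and a sensitive variable $z$, then $\Delta^2=O((\log m)/m)$ can be achieved.*

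The likelihood of a transcript is a product over encoders, however they interact. Hence small discrepancy limits every protocol.

**Proposition 10 (Users and Discrepancy).** *Suppose there is a balanced instance with $\Delta\le c$, and an $\epsilon$-split-LDP protocol is $\alpha$-accurate for COUNT, where $\epsilon\le1$ and $\alpha\le1/10$.*

*i) If there are no parameters, then $n=\Omega(1/(\epsilon^2\alpha^2\Delta^2))$.*

*ii) If the protocol is one-round, then $n=\Omega(1/(\epsilon^2\alpha^2\Delta))$.*

Propositions 9 and 10 prove Theorem 3(ii).

## 6 CASE STUDIES

In Table 1, semicolons separate the encoded blocks, and $a,b$ are parameters. Both $\epsilon$ and $\alpha$ are constants. The last row concerns one-round protocols.

| Predicate | Blocks | Reason | Users |
|---|---|---|---|
| $xy\ge z$ | $x;y;z$ | logarithms | $\mathrm{polylog}\,m$ |
| $xy+yz+zx\ge1$ | $x;y;z$ | arctangents sum to $\pi/2$ | $\mathrm{polylog}\,m$ |
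| $x^2+y^2\le a$ | $x;y$ | already a sum | $\mathrm{polylog}\,m$ |
| $xy+u=z$ | $x;y;u;z$ | equation | $\mathrm{polylog}\,m$ |
| $xy+u\ge z$ | $x;y;u;z$ | $r_{xu}=y$ violates (A) | $\tilde\Theta(m)$ |
| $z\ge x^2+xy$ | $x;y;z$ | $r_{xy}=2+y/x$ violates (B) | $\tilde\Omega(\sqrt m)$ |
| $ax+z\ge b$ | $(x,z)$ | $r_{ab}=-x$ violates (A) | $m^{\Omega(1)}$ |

**Table 1:** Examples. Tildes hide factors of $\log m$.

For the upper bound in the fifth row, apply the Fourier expansion used for Lemma 5(i) to the integer $m^2(xy+u-z)$. Each term is a product of bounded functions of $(x,y)$, of $u$, and of $z$. An $(m+1)\times(m+1)$ matrix with bounded entries has norm $O(\sqrt m)$, by Grothendieck's inequality (see [15]). Thus $\|q\|=O(\sqrt m\log m)$.

## 7 EXTENSIONS AND DISCUSSION

**AND-OR expressions.** Theorem 3(i) extends to any fixed Boolean combination of additive comparisons and arbitrary equations. Substitute their $[0,1]$-valued approximations into the multilinear polynomial of the combination. The errors add up, and the norm remains polynomial in $(\log m)/\alpha$.

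**Non-sensitive dimensions.** In Algorithm 1 only the server uses $x^0$, so its value may differ between users. For the upper bound, public dimensions can therefore be placed in block 0.

**Communication complexity.** Give each block to a different player. The players have public coins, write on a shared board, and must compute $q$ with error probability at most $1/3$.

**Corollary 11.** *For fixed $P$, the communication needed is $O(\log\log m)$ bits if $P$ is additive, and $\Theta(\log m)$ bits otherwise.*

**What remains open.** We do not classify all Boolean combinations. For example, a hard comparison may matter only where some equation holds, and its cost then depends on the grid points that solve the equation. We also do not classify interactive protocols with parameters. The exponent $C$ is not optimized, and we do not know whether $\sqrt m$ is tight when only (B) fails.

## 8 RELATED WORK

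**LDP mechanisms.** Our query model and the use of separately encoded dimensions come from [23]. Xu et al. [25] develop mechanisms for data held by several services. Amorino and Gloter [3] give minimax rates for estimation under componentwise LDP. He et al. [14] treat comparisons such as $x+y\le a$ in the centralized model.

Edmonds, Nikolov and Ullman [10] characterize one-round LDP for $k=1$ by the approximate $\gamma_2$ norm of the workload. That leaves open which predicates have small norm. Dagan and Feldman [7] give one-round lower bounds for high-dimensional halfspaces. Proposition 10 adapts the divergence arguments of [9, 10] and the product structure of transcripts used in [16].

**Communication complexity.** Nisan [17] and Viola [22] give efficient protocols for thresholds of sums. Hatami, Hosseini and Lovett [13], and Ahmed et al. [2], prove polynomially small discrepancy for particular comparisons in constant dimension, including half-plane membership. These are the closest earlier lower bounds. Abelson [1] used mixed derivatives to bound communication when messages are real numbers.

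**Geometry and analysis.** The same additive form is the exceptional case in the Elekes–Rónyai and Elekes–Szabó theorems [11, 12, 19]. Those theorems count points on a surface. Our problem concerns its two sides, since testing membership in the surface is always easy.

The estimates behind Proposition 9 are elementary versions of known smoothing inequalities. Failure of (A) corresponds to the rotational curvature of Phong and Stein [18]. Failure of (B) corresponds to the curved webs studied by Christ [6]. Tao [21] used the four-point Cauchy–Schwarz argument over finite fields. Our contribution is the global normal form and the resulting classification.

## 9 CONCLUSIONS

A fixed polynomial comparison can be answered in one round, at small constant error and constant budget, with polylogarithmically many users exactly when it is additive across the encoded blocks and the parameters. For a comparison without parameters, interaction does not enlarge this class. The derivative test thus tells a designer which groupings of dimensions can support a given predicate.

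## A FACTS FROM REAL GEOMETRY

A function is *Nash* if it is analytic and semialgebraic. A *cell* is a semialgebraic manifold that is Nash-diffeomorphic to an open cube.

**F1** [5]. A semialgebraic set splits into finitely many cells on which a given semialgebraic map is Nash. In a fixed semialgebraic family, sets have boundedly many components, and univariate functions have boundedly many intervals of monotonicity. An analytic function on a cell that is algebraic near one point is Nash.

**F2** [5]. The common real zeros of two coprime polynomials in $N$ variables have dimension at most $N-2$.

**F3.** For a real-valued semialgebraic function $K$ on a bounded set, $\mathrm{vol}\{|K|>L\}=O(L^{-c})$. Indeed, the inradius of this set is semialgebraic in $L$ and tends to zero, so it is $O(L^{-c})$. The set therefore lies within that distance of a hypersurface of bounded degree. In a bounded region, the $\rho$-neighborhood of such a hypersurface has volume $O(\rho)$ [26].

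**F4** [20]. There is an o-minimal expansion of the real field in which every function with Nash gradient on a connected open semialgebraic set is definable. Below, "definable" refers to this structure.

**F5** [8]. Definable sets have finitely many components. Removing the closure of a definable set of codimension at least two does not disconnect a connected open set. If $f:U\to\mathbb R$ is continuous and definable, one can remove finitely many values so that, over each remaining interval $J$, the map $f$ is homeomorphic to a projection $J\times Y\to J$ (Hardt triviality).

## B PROOFS

**Proof of Proposition 4:**
Each output bit has probability between $(1-\theta)/2$ and $(1+\theta)/2$, and the ratio of these numbers is $e^\epsilon$. Given $j(t)$, the bits of user $t$ are independent. So the output is an average of $n$ independent terms, with means $t[M]F(x^0,t^1,\dots,t^k)$ and magnitudes at most $\|F\|\theta^{-k}$. □

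**Proof of Lemma 5:**
i) Regard the sum as an element of $\mathbb Z_K$, where $K=2(k+1)\lceil L\rceil+1$. The Fourier coefficients of an interval in $\mathbb Z_K$ have absolute sum $O(\log K)$. Each character of $\sum_iv_i$ is a product of unit complex numbers, one per block. Splitting them into real and imaginary parts costs a factor of $2^{k+1}$.

ii) If the integer $m^{\deg P}P(x)$ is nonzero, it has $O(\log m)$ prime factors. Let $E(x)$ be the probability that it is divisible by a prime $p$ drawn uniformly from the first $\lceil C(\log m)/\beta\rceil$ primes. For fixed $p$, divisibility depends only on the residues of the integers $mx_j$. Its indicator is thus a sum of at most $p^N$ product indicators. Finally, $p$ is polynomial in $(\log m)/\beta$. □

**Proof of Lemma 6:**
Let $y$ denote the variables other than $z$ in the block of $z$. If an additive representation exists, then $\varphi$ is a function of $y$ and of the sum of the $f_b$ over the other blocks. Hence $r_{ij}=\partial_if_b/\partial_jf_{b'}$, where $b,b'$ are the blocks of $i,j$. This gives (A) and (B).

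Conversely, assume (A) and (B). If $I$ is empty, $Q$ itself is a function of one block. Otherwise, relabel the blocks that meet $I$ as $1,\dots,\ell$, and pick $i_b\in I$ in each. Let $u_b(x^b)$ be $\varphi$ with all other blocks frozen at $p$.

By (A), the gradient of $\varphi$ in block $b$ is parallel to $\nabla u_b$. Using $u_b$ as a coordinate in place of $x_{i_b}$, we obtain
$$\varphi=\Phi(u_1,\dots,u_\ell,y),\qquad \Phi_b:=\partial\Phi/\partial u_b\ne0.$$

The ratio $\Phi_b/\Phi_{b'}$ equals $r_{i_bi_{b'}}\,\partial_{i_{b'}}u_{b'}/\partial_{i_b}u_b$. By (A), it depends only on $u_b$ and $u_{b'}$. By (B), for $b\ge2$ we can write $\Phi_b/\Phi_1=A_b(u_b)/B_b(u_1)$. For $b,b'\ge2$, the ratio $\Phi_b/\Phi_{b'}$ does not depend on $u_1$, so the $B_b$ are proportional. Rescale them to a common function $A_1$. If $\ell=1$, take $A_1=1$.

Now $(\Phi_b)_b$ is parallel to $(A_b(u_b))_b$. Hence $\Phi$ is a function of $y$ and $\sum_b\int A_b\,du_b$, with nonzero derivative in the latter. Solving $z=\Phi$ for that sum gives the additive representation. □

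**Proof of Theorem 3(iii):**
The derivatives of $\varphi$ are rational expressions in the derivatives of $Q$. So (A) and (B) say that certain explicit expressions vanish at all regular zeros. Irreducibility and multiplicity of factors are first-order conditions on boundedly many real coefficients. The first-order theory of the reals is decidable by Tarski's theorem. □

**Proof of Proposition 7:**
It suffices to treat each irreducible factor $Q$ of odd multiplicity and intersect the resulting partitions. Discard the variables that do not occur in $Q$. Let $N$ now count the remaining variables, and number the remaining blocks $1,\dots,\ell$. If $\ell=1$, partition that block by the sign of $Q$. So let $\ell\ge2$.

Let $Z$ be the manifold of regular zeros. Call a set *negligible* if it is definable and has dimension at most $N-2$. By F2, the zeros outside $Z$ are negligible. Each projection $Z\to x^i$ is a submersion, because we can solve $Q=0$ for a variable in another block.

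*Step 1: semialgebraic gradients.* We cover $Z$, up to a negligible set, by finitely many cells $\Sigma$ that are open in $Z$. On each we find semialgebraic maps $\omega_1,\dots,\omega_\ell$ such that
$$\text{every point of }\Sigma\text{ has an additive representation with }\nabla f_i(x^i)=\omega_i(x)\text{ nearby on }\Sigma. \tag{5}$$

*Suppose $\ell\ge3$.* Take any cell $\Sigma$ open in $Z$. A local representation satisfies $\nabla f_i=\lambda\nabla_{x^i}Q$ on $Z$, for a nonvanishing analytic multiplier $\lambda$. The ratio of two multipliers is locally a function of $x^1$ alone, and also of $x^2$ alone. These two blocks vary independently on $Z$, since we can solve for a variable in block 3. The ratio is therefore locally constant.

Thus the forms $d\ln|\lambda|$ agree on overlaps. As $\Sigma$ is simply connected, they integrate to one analytic $\lambda$ on $\Sigma$ that is locally a multiplier.

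For a variable $x_j$ in block 2, we have on $Z$
$$\nabla f_1(x^1)=\partial_jf_2(x^2)\,\nabla_{x^1}Q/\partial_jQ.$$
Freeze everything except $x^1$ and one variable of block 3, and solve for that variable. The right side becomes a Nash function of $x^1$. Hence $\lambda$ is locally algebraic, and it is Nash by F1. Put $\omega_i=\lambda\nabla_{x^i}Q$.

*Suppose $\ell=2$.* For $x\in Z$, exactly one irreducible factor of $Q(\cdot,x^2)$ vanishes at $x^1$, since $\nabla_{x^1}Q\ne0$. Let $\kappa(x)$ be its coefficient vector, scaled so that the first nonzero entry is 1. The map $\kappa$ is semialgebraic.

Take a local representation on a product neighborhood in which the level sets of $f_1$ are connected. The chosen factor vanishes on the level set through $x^1$, and by F2 that level set determines it. So $\kappa$ is locally a function of $f_1(x^1)$. It is nowhere locally constant, because a nonzero polynomial cannot vanish on an open set.

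After discarding a negligible set, we can split $Z$ into cells on each of which some coordinate $g$ of $\kappa$ is Nash with $dg\ne0$. Locally $g=\vartheta(f_1)$, with $\vartheta$ analytic and $\vartheta'\ne0$. Then $\vartheta(f_1)$ and $-\vartheta(-f_2)$ form an additive representation. Its gradients are determined by $dg=\omega_1\cdot dx^1=-\omega_2\cdot dx^2$, so they are semialgebraic. This proves (5).

*Step 2: finitely many sums.* By (5), $\omega_i$ is locally constant on each fiber of $\Sigma\to x^i$. Hence the semialgebraic set
$$\Gamma_i=\bigcup_\Sigma\{(x^i,\omega_i(x)):x\in\Sigma\}$$
has finite fibers over $x^i$. Partition the cube of block $i$, up to a null set, into finitely many open cells over which $\Gamma_i$ is a finite disjoint union of Nash graphs.

Every point of such a graph lies on the graph of a local $\nabla f_i$ contained in $\Gamma_i$. By continuity the two graphs agree nearby. So each branch is locally a nonzero gradient, and it has a potential on its cell. These potentials are analytic, and they are definable by F4.

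Choose $\Sigma$, and choose one cell and one branch for each block. The points of $\Sigma$ where these choices apply form a relatively open semialgebraic set. On it, the sum of the potentials is locally constant by (5), so it takes finitely many values. For each value, subtract it from the first potential.

Consequently, on each product $U=\prod_iU_i$ of cells there are finitely many functions $h_b=\sum_if_{i,b}$, numbered $b=1,2,\dots$. Their zero sets cover the zeros of $Q$ in $U$ up to a negligible set, and every $\nabla f_{i,b}$ is Nash and nowhere zero.

*Step 3: removing unwanted zeros.* A function $h_b$ may also vanish where $Q$ does not. Apply Hardt triviality to every $f_{i,b}$ and remove the exceptional level sets. Each remaining component is homeomorphic to $J_i\times Y_i$, where $Y_i$ is connected and $f_{i,b}$ is the projection to the interval $J_i$.

Call a product of such components a *$b$-box*, and call the zero set of $h_b$ in it a *sheet*. A sheet is an analytic hypersurface homeomorphic to
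$$\Big\{v\in\prod_iJ_i:\sum_iv_i=0\Big\}\times\prod_iY_i.$$
The first factor is convex, so the sheet is connected or empty. Hence $Q$, and each $h_{b'}$, vanishes on a sheet either identically or on a negligible set.

*Keep* a nonempty sheet of $h_b$ if $Q$ vanishes identically on it and no $h_{b'}$ with $b'<b$ does. Then every point of a kept sheet is a zero of $Q$. Conversely, outside a negligible set and the exceptional level sets, every zero of $Q$ in $U$ lies on exactly one kept sheet. It is the sheet of the least $b$ for which $h_b$ vanishes there.

*Step 4: signs.* Partition $U_i$ into the components that remain after all its exceptional level sets are removed. Let $G$ be a product of such components. For each $b$, the set $G$ lies in one $b$-box. Let $B$ be the set of $b$ for which the sheet of that box is kept, and put
$$R=Q\prod_{b\in B}h_b.$$

Outside a closed negligible set, each zero of $R$ in $G$ is a regular zero of $Q$ at which exactly one $h_b$ with $b\in B$ vanishes. Near it, $Q$ is $h_b$ times a nonvanishing function, so $R$ is $h_b^2$ times a nonvanishing function. Thus the sign of $R$ extends to a locally constant function off the negligible set. By F5 it is constant. This proves i).

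*Step 5: precision.* Identify $U_i$ with a cube by a Nash diffeomorphism. Then $|f_{i,b}|$ is at most a constant plus a constant times the largest gradient of $f_{i,b}$ on the segment to the center. This bound is a semialgebraic function, so F3 gives $\mathrm{vol}\{|f_{i,b}|>L\}=O(L^{-c})$.

F3 also gives $\mathrm{vol}\{|\nabla f_{1,b}|<L^{-1/2}\}=O(L^{-c})$. Elsewhere, $|\partial_jf_{1,b}|\ge(NL)^{-1/2}$ for some $j$. On each line parallel to axis $j$, this inequality holds on $O(1)$ intervals by F1. On each interval $h_b$ is monotone, and $|h_b|<1/L$ on a length of $O(L^{-1/2})$. Integrating over the lines proves ii). □

**Proof of Proposition 8:**
Assume $P$ is nonconstant. At a grid point with $P(x)\ne0$, we have $|P(x)|\ge m^{-\deg P}$. So for $\gamma=c\,m^{-\deg P}$, moving each coordinate by at most $\gamma$ preserves the sign of $P$.

Draw $\xi$ uniformly from $[0,\gamma]^N$. Set $\tilde x_j=x_j+\xi_j$ if $x_j<1$, and $\tilde x_j=1-\xi_j$ otherwise. For fixed $\xi$, each $\tilde x^i$ depends only on $x^i$.

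Let $L=\lceil(m/\alpha)^C\rceil$. Clip $f_{i,b}(\tilde x^i)$ to $[-L,L]$, multiply it by $L^2$, and round down to an integer $v_{i,b}$. Put $v_{i,b}=0$ where $f_{i,b}$ is undefined. Define
$$S_\xi(x)=\sum_G\sigma_G\,\mathbf 1[\tilde x\in G]\prod_b\Big(2\cdot\mathbf 1\Big[\sum_iv_{i,b}\ge0\Big]-1\Big),$$
where $b$ ranges over the functions that belong to $G$. Then $|S_\xi|\le1$, and Lemma 5(i) gives $\|S_\xi\|\le(\log L)^{O(1)}$.

If all $|f_{i,b}|\le L$ and $|h_b|\ge1/L$, rounding preserves the sign of $h_b$, because $L>k+1$. The density of $\tilde x$ is at most $\gamma^{-N}$. So by Proposition 7, whenever $P(x)\ne0$,
$$\Pr[S_\xi(x)\ne\mathrm{sign}\,P(x)]=O(\gamma^{-N}L^{-c})\le\alpha/8$$
for a large enough $C$.

Let $S=\mathbf E_\xi S_\xi$, and take $E$ from Lemma 5(ii) with $\beta=\alpha/8$. Then $F=E+(1-E)(1+S)/2$ has the stated properties. □

**Lemma 12 (Cancellation).** *Let $\Psi:W\to\mathbb R^r$ be a bounded $C^1$ map on a bounded open set $W\subset\mathbb R^r$, drawn from a fixed semialgebraic family. Suppose that $|\det D\Psi|\ge\eta$, and that the image of $(\Psi_2,\dots,\Psi_r)$ has volume at most $V$. Let $H_1,\dots,H_r:\mathbb R\to[-1,1]$ be continuous, and let $H_1$ have an antiderivative bounded by $2\delta$. Then*
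$$\Big|\int_W\prod_jH_j(\Psi_j)\Big|=O(\delta V/\eta).$$

**Proof:**
Under $\Psi$, Lebesgue measure on $W$ has image density $p(v)=\sum_{\Psi(w)=v}|\det D\Psi(w)|^{-1}$. The fibers are discrete, so they have $O(1)$ points by F1. Hence $p=O(1/\eta)$, and $p$ belongs to a fixed semialgebraic family.

For fixed $v_2,\dots,v_r$, the function $v_1\mapsto p(v)$ has bounded support and $O(1)$ monotone pieces. Its total variation is therefore $O(1/\eta)$. Integration by parts gives $|\int H_1p\,dv_1|=O(\delta/\eta)$. Now integrate over $v_2,\dots,v_r$. □

**Proof of Proposition 9:**
Take a non-additive factor $Q$ of odd multiplicity. It involves at least two blocks, so it contains a sensitive variable $z$. By Lemma 6, one of the derivatives required to vanish by (A) or (B) is nonzero on an open piece of a graph $z=\varphi$. By F2, we can pick a point $p$ of this piece at which no other irreducible factor of $P$ vanishes. Near $p$, the sign of $P$ is that of $z-\varphi$, up to a fixed flip that we absorb into $s$ at the end.

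*The instance.* Draw the variables named in the two cases below uniformly from a small fixed box around $p$. Freeze all the others, except $z$, at $p$. Independently draw a uniform sign $s$ and a uniform $\tau\in[1,2]$, and set
$$z=\varphi+s\delta\tau,\qquad\delta=C/m.$$
Finally, round every coordinate to the grid. For large $C$ and $m$, rounding preserves the sign of $z-\varphi$, so the instance is balanced. Rounding acts within blocks, so it suffices to bound the discrepancy before rounding.

For measurable $g:\mathbb R\to[-1,1]$, put
$$H(v)=\mathbf E[s\,g(v+s\delta\tau)]=\int g(w)\psi(w-v)\,dw,\qquad \psi=\frac{\mathbf 1_{[\delta,2\delta]}-\mathbf 1_{[-2\delta,-\delta]}}{2\delta}. \tag{6}$$
The function $\psi$ has an antiderivative that is supported in $[-2\delta,2\delta]$ and bounded by $1/2$. Hence $H$ is continuous, $|H|\le1$, and $H$ has an antiderivative bounded by $2\delta$.

*Case 1: (A) fails.* There are $i,j\in I$ and a variable $y\ne z$ outside their blocks with $\partial_yr_{ij}\ne0$ at $p$. We vary $u=(x_i,x_j)$ and $y$. Every product test has the form $f(u)g(y,z)$. Let $H_y$ be given by (6) for $g(y,\cdot)$. By Cauchy–Schwarz,
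$$\big|\mathbf E[s\,f(u)g(y,z)]\big|^2\le\mathbf E_{y,y'}\mathbf E_u\big[H_y(\varphi(u,y))\,H_{y'}(\varphi(u,y'))\big].$$

The map $u\mapsto(\varphi(u,y),\varphi(u,y'))$ has Jacobian
$$\partial_j\varphi(u,y)\,\partial_j\varphi(u,y')\,\big(r_{ij}(u,y)-r_{ij}(u,y')\big),$$
whose magnitude is at least $c|y-y'|$. By Lemma 12, the inner expectation is $O(\min\{1,\delta/|y-y'|\})$. Thus $\Delta^2=O(\delta\log(1/\delta))$.

*Case 2: (B) fails.* Write $u=x_i$, $y=x_j$ and $r=r_{ij}$, and vary $u$ and $y$. The variables $u,y,z$ lie in three different blocks, so every product test has the form $f(u)f'(y)g(z)$. Two applications of Cauchy–Schwarz give
$$\big|\mathbf E[s\,f(u)f'(y)g(z)]\big|^4\le\mathbf E_{u_1,u_2,y_1,y_2}\prod_{a,b\in\{1,2\}}H(\varphi(u_a,y_b)).$$

Let $\Psi$ list the four values $\varphi(u_a,y_b)$, starting with $\varphi(u_1,y_1)$. Up to sign, its Jacobian is
$$\big(r(u_1,y_1)r(u_2,y_2)-r(u_1,y_2)r(u_2,y_1)\big)\prod_{a,b}\partial_y\varphi(u_a,y_b).$$
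The logarithm of the ratio of the two products in parentheses is the integral of $\partial_u\partial_y\ln|r|$ over the rectangle with these corners. So the Jacobian has magnitude at least $c|u_1-u_2||y_1-y_2|$.

Consider the region $\rho<|u_1-u_2|<2\rho$, $\rho'<|y_1-y_2|<2\rho'$. There, $\varphi(u_1,y_2)$ is within $O(\rho)$ of $\varphi(u_2,y_2)$, and $\varphi(u_2,y_1)$ is within $O(\rho')$ of it. Lemma 12 applies with $V=O(\rho\rho')$ and $\eta=c\rho\rho'$. The region therefore contributes $O(\delta)$.

There are $O(\log^2(1/\delta))$ dyadic regions with $\rho,\rho'\ge\delta$, and the rest has volume $O(\delta)$. Thus $\Delta^4=O(\delta\log^2(1/\delta))$. □

**Proof of Proposition 10:**
For each parameter value $a$, let $w_a^\pm$ be the law of the sensitive blocks given $x^0=a$ and $s=\pm1$. Put
$$\rho=\min\{1,10(\alpha+n^{-1/2})\},\qquad p_a^\pm=\tfrac{1\pm\rho}2\,w_a^++\tfrac{1\mp\rho}2\,w_a^-.$$
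Let $\Pi_a^\pm$ be the law of the public coins and the transcript when the rows are drawn independently from $p_a^\pm$.

*Accuracy separates the two laws.* The true answer has mean $(1\pm\rho)/2$ and variance $(1-\rho^2)/(4n)$. So the estimate is within $\rho/10$ of that mean in root mean square. Comparing it with $1/2$ identifies the sign with error probability at most $1/25$. By Pinsker's inequality, for every $a$,
$$\mathrm{KL}(\Pi_a^+\|\Pi_a^-)\ge1. \tag{7}$$

*Privacy keeps them close.* Fix the public coins and a possible transcript. Since the private coins are independent, its probability on a table is proportional to $\prod_tL_t(t^1,\dots,t^k)$, where $L_t=\prod_{i\ge1}L_{t,i}(t^i)$. Scale each $L_{t,i}$ to equal 1 at a fixed reference input. Privacy then gives $e^{-\epsilon}\le L_{t,i}\le e^\epsilon$.

Let $R_t=\mathbf E_{p_a^-}L_t/\mathbf E_{p_a^+}L_t$. The likelihood ratio of $\Pi_a^-$ to $\Pi_a^+$ is $\prod_tR_t$. Each $R_t$ is itself the likelihood ratio for changing only the distribution of user $t$, so it has mean 1 under $\Pi_a^+$. Also $R_t\ge e^{-2k}$, and hence $-\ln R_t\le1-R_t+C(R_t-1)^2$.

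Put $D_a(L)=\mathbf E[sL\mid x^0=a]$, with the expectation over the balanced instance. Then $|R_t-1|\le2e^k\rho|D_a(L_t)|$. Therefore
$$\mathrm{KL}(\Pi_a^+\|\Pi_a^-)\le C\rho^2\sum_t\mathbf E_{\Pi_a^+}\big[D_a(L_t)^2\big]. \tag{8}$$

We have $D_a(1)=0$ and $L_t-1=\sum_{\emptyset\ne J\subseteq[k]}\prod_{i\in J}(L_{t,i}-1)$. Each term is $O(\epsilon)$ times a product test. For each fixed $L_t$, taking $g_0(a)=\mathrm{sign}\,D_a(L_t)$ gives
$$|D_a(L_t)|\le C\epsilon,\qquad\mathbf E_a|D_a(L_t)|\le C\epsilon\Delta. \tag{9}$$

i) Without parameters, (7)–(9) give $1\le Cn\rho^2\epsilon^2\Delta^2$.

ii) In a one-round protocol, $L_t$ is determined by the public coins and the reports of user $t$. Their law under $\Pi_a^+$ is at most $e^k$ times their law at the reference input, and the latter does not depend on $a$. We may therefore average (8) over $a$ and apply (9). This gives $1\le Cn\rho^2\epsilon^2\Delta$.

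In both cases $n\rho^2\le200(n\alpha^2+1)$. When $\Delta\le c$, the term $+1$ contributes at most $1/2$ to the right side. The two bounds follow. □

**Proof of Corollary 11:**
Suppose $P$ is additive. Follow the proof of Proposition 8 with $\alpha=1/10$, using public coins for $\xi$ and for the prime. Announcing the residues takes $O(\log\log m)$ bits, and identifying $G$ takes $O(1)$ bits. It remains to find the signs of $O(1)$ sums of $O(\log m)$-bit integers. For a constant number of players, each sign takes $O(\log\log m)$ bits at any constant error [22].

Suppose $P$ is not additive. By averaging, a $b$-bit protocol yields a deterministic one whose $\pm1$ output has correlation at least $1/3$ with $s$ on the instance of Proposition 9. Its transcripts partition the grid into at most $2^b$ product sets. Hence $1/3\le2^b\Delta$, and $b=\Omega(\log m)$. Announcing all inputs gives the matching upper bound. □
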